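# When Is Contextual Adaptive Weighting Asymptotically Normal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual bandit may explore a treatment thoroughly for some contexts and neglect it for others, in a pattern that changes over time. Zhan, Hadad, Hirshberg and Athey (2021) address this by averaging doubly robust scores with context-dependent weights. Their central limit theorem covers one choice of weights, slowly decaying exploration and finitely many contexts. The obstacle to a general theory is that the weights are normalized by future propensities, which react to the outcomes being weighted.

We show that, on any context space, this feedback is measured by one Rademacher average of independent data. For star-shaped classes of logging policies within a constant factor of a reference design, the average equals the worst-case bias up to constants. For stable classes, the $t$-statistic is asymptotically normal under every algorithm if and only if the average is negligible relative to the standard error. This yields limit theorems for continuous contexts, inverse-variance weights and exploration rates $t^{-\alpha}$ with $\alpha<1$. It also identifies the context distributions for which the original theorem is true. In a two-batch model, no equally precise estimator has a better threshold.

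## 1 Introduction

An organization that has assigned treatments with a contextual bandit often wants to know how a different policy would have performed. The doubly robust (DR) estimator answers this question without bias (Dudík et al., 2011). Its terms can have very different variances, however, because the bandit gradually stops exploring treatments that look unpromising.

A standard remedy gives each period a weight computed from earlier data (Luedtke and van der Laan, 2016; Hadad et al., 2021). Bibaut et al. (2021) and Leiner et al. (2026) obtain normal limits this way even if the logging policy does not converge. Such a weight treats all contexts alike, which can be costly.

**Example 1.** Contexts lie in the unit ball of $\mathbb R^p$, which is split into two equally likely regions. The target policy always assigns the first of two treatments. Its planned probability is $1/4$ in one region and $T^{-\alpha}/4$ in the other, and the regions exchange roles halfway through the $T$ periods. The algorithm multiplies the planned probability by $1+\hat\theta_t^\top x$, where $\hat\theta_t$ is any function of the past with $\|\hat\theta_t\|\le\epsilon_T\to0$.

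Here every DR score has conditional variance of order $T^\alpha$. Period-level weighting therefore gives intervals of width $T^{(\alpha-1)/2}$, although each context is well covered half of the time.

Zhan et al. (2021) let the weights vary with the context and normalize them separately at each context. Their Theorem 2 proves asymptotic normality for inverse standard deviation weights. It assumes an exploration floor $t^{-\alpha}$ with $\alpha<1/2$ and two stability conditions, and its proof uses finiteness of the context space. Their simulations also feature continuous contexts, inverse-variance weights and $\alpha=0.8$, and they ask whether the conditions can be relaxed. The difficulty is that an outcome influences later propensities, and hence its own weight. The same mechanism biases sample means in bandits (Nie et al., 2018).

Later work gives sufficient conditions for related estimators, building on the stability idea of Lai and Wei (1982). The closest is Zhang and van der Laan (2025), who divide by the time-averaged propensity. They need only this average to converge, but they assume it is bounded away from zero and impose a sup-norm entropy condition on the policy class. Shen et al. (2026) treat correctly specified linear models under directional stability. Guo and Xu (2026) treat inverse-propensity estimating equations.

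We give a condition that is both necessary and sufficient. Theorem 1 determines the worst-case bias of contextual weighting in finite samples. Theorem 2 characterizes asymptotic normality, with the estimator and variance estimate of Zhan et al. unchanged. It contains their limit theorem, allows vanishing overlap on general context spaces, and gives valid intervals of width $T^{-1/2}$ in Example 1. Theorem 3 shows that the resulting threshold also constrains other estimators.

## 2 Setting

In period $t$ we observe a context $X_t$, a treatment $W_t\in\{1,\dots,K\}$ and an outcome $Y_t=Y_t(W_t)$. The $\sigma$-field $\mathcal H_t$ contains the first $t$ observations and may contain auxiliary randomness. We write $\mathbb E_{t-1}$ for expectation given $\mathcal H_{t-1}$. The logging policy $e_t(x,w)$ and the regression estimate $\hat\mu_t(x,w)$ are known, $\mathcal H_{t-1}$-measurable functions.

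Let $P$ be the law of $X_t$ on an arbitrary space $\mathcal X$, and let $Pg=\int g\,dP$. Put $\mu(x,w)=\mathbb E[Y_t(w)\mid X_t=x]$ and $U_t(w)=Y_t(w)-\mu(X_t,w)$. A target policy $\pi$ has value $Q=Pq$, where $q(x)=\sum_w\pi(x,w)\mu(x,w)$. We also fix a deterministic function $\mu_\infty$, which will be the limit of $\hat\mu_t$ and need not equal $\mu$.

**Assumption 1.**

(a) The vector $(X_t,Y_t(1),\dots,Y_t(K))$ is independent of $\mathcal H_{t-1}$, and its law does not depend on $t$.

(b) Given this vector and $\mathcal H_{t-1}$, treatment $w$ is assigned with probability $e_t(X_t,w)>0$.

(c) For positive constants $c_0,C_0$, we have $|\mu|,|\hat\mu_t|,|\mu_\infty|\le C_0$. Given $X_t=x$, each $U=U_t(w)$ satisfies $\mathbb E|U|\ge c_0$, $\mathbb EU^2\le C_0$ and $\mathbb E[U^2\mathbb 1\{|U|>u\}]\le\chi(u)$, where $\chi(u)\to0$ as $u\to\infty$.

The noise conditions hold if conditional variances are bounded below and conditional fourth moments are bounded above. The experiment may change with $T$, but $\chi$ and the constants in our assumptions may not. In Theorems 1 and 2, the symbols $c,C$ denote positive constants that depend only on these.

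The DR score is
$$\hat\Gamma_t=\sum_w\pi(X_t,w)\hat\mu_t(X_t,w)+\frac{\pi(X_t,W_t)}{e_t(X_t,W_t)}\{Y_t-\hat\mu_t(X_t,W_t)\}.$$
For a policy $e$, let $v[e](x)=\sum_w\pi^2(x,w)/e(x,w)$, which is at least one. Given $\mathcal H_{t-1}$ and $X_t=x$, direct calculation gives
$$\mathbb E\hat\Gamma_t=q(x),\qquad \mathbb E|\hat\Gamma_t|\le C,\qquad \mathbb E\hat\Gamma_t^2\le Cv[e_t](x).\tag{1}$$

Fix $\gamma\in(0,1]$. Set $h[e]=v[e]^{-\gamma}$, $h_t=h[e_t]$ and $\lambda_t(x)=h_t(x)/\sum_{s=1}^Th_s(x)$. The contextual weighting estimator and its variance estimate are
$$\hat Q=\sum_{t=1}^T\lambda_t(X_t)\hat\Gamma_t,\qquad 
\hat V=\sum_{t=1}^T\Big(\lambda_t(X_t)\hat\Gamma_t-\sum_{s=1}^T\lambda_t(X_s)\lambda_s(X_s)\hat\Gamma_s\Big)^2 .$$
Zhan et al. call $\gamma=1/2$ `StableVar` and $\gamma=1$ `MinVar`. We ask when
$$(\hat Q-Q)/\hat V^{1/2}\xrightarrow{d}\mathcal N(0,1).\tag{2}$$

## 3 Bias of contextual weighting

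We describe an algorithm by the policies it may choose in each period. These classes are used only in the analysis.

**Assumption 2.** There are deterministic policies $\bar e_t$, classes of policies $\mathcal E_t\ni\bar e_t$ and a constant $\kappa$ such that $\kappa^{-1}\le e/\bar e_t\le\kappa$ for all $e\in\mathcal E_t$.

An algorithm is *admissible* if $e_t\in\mathcal E_t$ for all $t$. The *reference design* $\bar e_t$ may be close to zero and may vary freely with time and context. Let $\bar v_t,\bar h_t,\bar\lambda_t$ be the quantities computed from it, and define
$$\bar S=\sum_t\bar h_t,\qquad \bar V=\sum_t\bar\lambda_t^2\bar v_t,\qquad s_T^2=P\bar V.$$
We assume $s_T<\infty$. It will be the order of the standard error.

The relative changes that the algorithm can make to the weight in period $t$ form the class
$$\mathcal F_t=\{h[e]/\bar h_t-1:e\in\mathcal E_t\}.$$
This class is *star-shaped* if $\delta\mathcal F_t\subset\mathcal F_t$ for all $\delta\in[0,1]$. For measurability, every function class is assumed to have a countable subset that is sequentially dense under pointwise convergence.

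Let $(\bar X_t,\bar W_t,\bar Y_t)_{t\le T}$ be a separate, non-adaptive experiment that uses the policies $\bar e_t$. Let $\xi_t$ be independent random signs, and put
$$Z_t=\frac{\pi(\bar X_t,\bar W_t)}{\bar e_t(\bar X_t,\bar W_t)}\{\bar Y_t-\mu(\bar X_t,\bar W_t)\}.$$
We define the *look-ahead complexity*
$$L_T=\sum_{s=1}^T\mathbb E\sup_{f\in\mathcal F_s}\sum_{t<s}\xi_tZ_t\,(\bar\lambda_t\bar\lambda_sf)(\bar X_t).$$
Its $s$th term measures how closely the policy chosen in period $s$ can align with earlier noise.

**Theorem 1.** *Under Assumptions 1 and 2, every admissible algorithm satisfies*
$$|\mathbb E\hat Q-Q|\le CL_T,\qquad \mathbb E(\hat Q-Q)^2\le C(s_T^2+L_T^2).$$
*If the classes $\mathcal F_t$ are star-shaped, then some admissible algorithm, with $\hat\mu_t\equiv\mu_\infty$, satisfies $|\mathbb E\hat Q-Q|\ge cL_T$.*

The proof is in Appendix B. Both bounds hold for each outcome distribution separately. Taking $\mu_\infty=\mu$ shows that a perfect regression does not remove the bias.

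## 4 Asymptotic normality

For a limit theorem, no observation should dominate, and the experiment should be close to the reference design on average. Let
$$b_T=\sup_{t,x,w}\frac{\bar\lambda_t(x)\pi(x,w)}{\bar e_t(x,w)},\qquad \omega_t=\bar\lambda_t^2\bar v_t+\bar\lambda_t\bar V.$$
Note that $\sum_tP\omega_t=2s_T^2$.

**Assumption 3.** As $T\to\infty$:

(a) $b_T=o(s_T)$;

(b) $\sum_t\sup_{e\in\mathcal E_t}P[\omega_t\max_w|e/\bar e_t-1|]=o(s_T^2)$;

(c) $\sum_t\mathbb E\,P[\omega_t\max_w|\hat\mu_t-\mu_\infty|]=o(s_T^2)$.

Parts (b) and (c) ask two weighted averages to vanish, at any rate.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(i) If $L_T/s_T\to0$, then (2) holds for every sequence of admissible algorithms. Moreover, $\hat V/\sigma_T^2\to1$ in probability for deterministic numbers $\sigma_T\asymp s_T$.*

*(ii) If the classes $\mathcal F_t$ are star-shaped and $L_T/s_T\not\to0$, then (2) fails for some sequence of admissible algorithms with $\hat\mu_t\equiv\mu_\infty$.*

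The proof is in Appendix C.

**Remark 1.** For (2), it is enough that for each $\eta>0$ the algorithm stays, with probability at least $1-\eta$, in classes that satisfy the conditions of part (i). To see this, apply the theorem to the algorithm that switches to $\bar e_t$ and $\mu_\infty$ at the first violation. The two experiments agree until then.

The ratio bound of Assumption 2 can fail near the decision boundaries of a greedy algorithm. The next result allows for this.

**Proposition 1.** *Let $B_1,\dots,B_T\subset\mathcal X$ be deterministic, and put $\beta(x)=\min\{1,\#\{t:x\in B_t\}/\bar S(x)\}$. Suppose that $e_1\ge T^{-C}$ and $(P\beta)\log T=o(s_T)$. Then Theorem 2(i) remains true if admissibility is weakened to the following: the policy equal to $e_t$ off $B_t$ and to $\bar e_t$ on $B_t$ belongs to $\mathcal E_t$.*

This result and all those below are proved in Appendix D.

## 5 Discrete and continuous contexts

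Since $L_T$ involves only independent data, standard tools bound it.

**Proposition 2.** *(a) Let $\mathcal X$ be countable, with masses $p_x$, and let $\|f\|_\infty\le\epsilon_s$ on $\mathcal F_s$. With $\bar\epsilon=\sup_x\sum_s\bar\lambda_s(x)\epsilon_s$,*
$$L_T\le C\bar\epsilon\sum_x\min\{p_x,(p_x\bar V(x))^{1/2}\}\le C\bar\epsilon\min\{1,|\mathcal X|^{1/2}s_T\}.$$
*(b) For general $\mathcal X$, let $I_s=\sup_\nu\int_0^\infty\sqrt{\log N(u,\mathcal F_s,L_2(\nu))}\,du$, where $N$ is the covering number and $\nu$ ranges over finitely supported probability measures. Then*
$$L_T\le Cs_T\sum_sI_s\|\bar\lambda_s\|_\infty.$$

In Example 1 with `MinVar` weights, $\bar S\asymp T$. Hence $b_T\asymp s_T^2\asymp1/T$ and $\|\bar\lambda_s\|_\infty\le C/T$. Since $I_s\le C\epsilon_T\sqrt p$, Theorem 2 gives valid intervals of width $T^{-1/2}$ for any regression satisfying Assumption 3(c).

In the rest of this section, Assumption 1 holds and the experiment does not depend on $T$. We begin with the setting of Zhan et al. Their Theorem 2 takes $\gamma=1/2$ and assumes the following.

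- Conditional variances are bounded below, and conditional fourth moments are bounded above.
- The bounded regressions $\hat\mu_t$ converge uniformly and almost surely.
- $e_t\ge ct^{-\alpha}$, with $0\le\alpha<1/2$.
- Each inverse propensity, and each product of two inverse propensities from the same period, is asymptotic to its expectation. The convergence is uniform, almost sure and in $L_1$.

The last condition implies *uniform stability*, by which we mean $\|e_t/\bar e_t-1\|_\infty\to0$ almost surely for some deterministic policies $\bar e_t$. One can take $\bar e_t(x,\cdot)$ proportional to $1/\mathbb E[e_t^{-1}(x,\cdot)]$.

**Corollary 1.** *Let $\mathcal X$ be finite and $\gamma\in[1/2,1]$. Suppose the algorithm is uniformly stable, $e_t\ge ct^{-\alpha}$ for some $\alpha<1$, and $\hat\mu_t\to\mu_\infty$ in probability. Then (2) holds.*

This adds `MinVar`, doubles the range of $\alpha$, and removes the conditions on pairs and fourth moments. With infinitely many contexts, stability is usually insufficient.

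**Corollary 2.** *Let $P$ have masses $p_x>0$ on a countable set $\mathcal X$, and fix $\alpha\in[0,1/2)$. The hypotheses of Zhan et al. with exponent $\alpha$ imply (2) for every experiment with context law $P$ if and only if*
$$\mathcal X\text{ is finite,}\qquad\text{or}\qquad\alpha=0\ \text{ and }\ \sum_x\sqrt{p_x}<\infty.$$

Thus the word "discrete" in their theorem must be read as "finite". The counterexamples extend to nonatomic context laws by partitioning the space into cells. The summability condition is the one in the Borisov–Durst theorem for empirical processes (Dudley, 1999).

Validity on continuous spaces is restored by restricting the policies.

**Corollary 3.** *Suppose conditional fourth moments are bounded. Let $\mathcal G$ be a class of policies bounded below by a positive constant, such that $\{e(\cdot,w):e\in\mathcal G\}$ is $P$-Donsker for each $w$. Suppose $e_t,\bar e_t\in\mathcal G$, $P\max_w|e_t-\bar e_t|\to0$ almost surely, and $P\max_w|\hat\mu_t-\mu_\infty|\to0$ in probability. Then (2) holds for every $\gamma\in(0,1]$.*

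This covers convergent $\varepsilon$-greedy rules based on linear scores or on trees of bounded size. Such classes need not have finite sup-norm covering numbers. Proposition 1 lets their exploration vanish.

**Example 2.** Let $0<\alpha<1$, $g_t=t^{-\alpha}/(2K)$ and
$$e_t(x,w)=g_t+(1-Kg_t)\mathbb 1\{w=\arg\max\hat r_t(x,\cdot)\},$$
with ties broken in a fixed order. Suppose $\|\hat r_t-r\|_\infty=O(t^{-a})$ almost surely for a deterministic $r$ and some $a\in(0,1)$. Suppose the gap between the two largest values of $r(x,\cdot)$ satisfies $P(\mathrm{gap}\le u)\le Cu$. Let the target be deterministic and differ from $\arg\max r$ with positive probability, and let $\|\hat\mu_t-\mu_\infty\|_\infty\to0$ in probability. Then (2) holds whenever
$$a(1-\alpha\gamma)>(1-\alpha)/2.$$
For `StableVar`, this reads $a>(1-\alpha)/(2-\alpha)$, which permits rates slower than $t^{-1/2}$. The scores $\hat r_t$ may come from any learner.

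## 6 A threshold for all estimators

We next ask whether a different estimator could be equally precise under a weaker condition.

Let $T$ be even, and let contexts be uniform on a finite set $\mathcal X$ that may grow with $T$. There are two treatments, and the target assigns the first. Given $X_t=x$, let $Y_t(1)\sim\mathcal N(\mu(x),1)$ with $\|\mu\|_\infty\le3/\sqrt T$, and let $Y_t(2)\sim\mathcal N(0,1)$. For $u\in[-1,1]^{\mathcal X}$, the reference design assigns the first treatment with probability $1/2$ in the first half of the experiment and $1/2+u_x/4$ in the second half.

The algorithm may be any rule with $\|e_t-\bar e_t\|_\infty\le\epsilon_T$, where $\epsilon_T\to0$. The analyst sees the data and all the functions $e_t$, but not $u$. With $\bar p(z)=1/2+z/8$, `MinVar` weights give
$$s_T^2(u)=\frac1{T|\mathcal X|}\sum_x\frac1{\bar p(u_x)}.$$
To first order, this is the efficiency bound at the average propensity (Kallus et al., 2021; Li and Simchi-Levi, 2026).

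**Theorem 3.** *There is an estimator $\tilde Q$ with $(\tilde Q-Q)/s_T(u)\xrightarrow{d}\mathcal N(0,1)$ along every sequence of these experiments if and only if*
$$\epsilon_T^2\min\{|\mathcal X|,T\}\to0.$$
*In that case, contextual `MinVar` weighting with $\hat\mu_t=0$ is such an estimator.*

## 7 Discussion

Contextual weighting needs stability to control its variance and small look-ahead complexity to control its bias. With finitely many contexts, uniform stability provides both. On larger spaces the two requirements are distinct.

The necessity in Theorem 2 concerns classes of algorithms, so a particular algorithm may behave well inside a class that is too large. We have not treated algorithms that fail to stabilize, as can happen when treatments are tied. Example 2 also leaves open `MinVar` with vanishing exploration at the rate $a=1/2$.

## References

Bibaut, A., Chambaz, A., Dimakopoulou, M., Kallus, N., and van der Laan, M. (2021). Post-contextual-bandit inference. *NeurIPS*.

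Dudík, M., Langford, J., and Li, L. (2011). Doubly robust policy evaluation and learning. *ICML*.

Dudley, R. M. (1999). *Uniform Central Limit Theorems*. Cambridge University Press.

Guo, Y. and Xu, Z. (2026). Statistical inference for misspecified contextual bandits. arXiv:2606.22639.

Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S., and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS*, 118.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Kallus, N., Saito, Y., and Uehara, M. (2021). Optimal off-policy evaluation from multiple logging policies. *ICML*.

Kwapień, S. and Woyczyński, W. A. (1992). *Random Series and Stochastic Integrals: Single and Multiple*. Birkhäuser.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10.

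Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Leiner, J., Bibaut, A., Kallus, N., Ramdas, A., and Khamaru, K. (2026). Adaptive inference for functionals of M-estimands. arXiv:2609.39274.

Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics*, 44.

Nie, X., Tian, X., Taylor, J., and Zou, J. (2018). Why adaptively collected data have negative bias and how to correct for it. *AISTATS*.

Rakhlin, A., Sridharan, K., and Tewari, A. (2011). Online learning: stochastic and constrained adversaries. arXiv:1104.5070.

Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K., and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

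van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhan, R., Hadad, V., Hirshberg, D. A., and Athey, S. (2021). Off-policy evaluation via adaptive weighting with data from contextual bandits. *KDD*. arXiv:2106.02029.

Zhang, W. and van der Laan, M. (2025). Efficient statistical estimation for sequential adaptive experiments with implications for adaptive designs. arXiv:2508.09135.

## Appendix A. Auxiliary theorems

We use the following martingale limit theorem (Hall and Heyde, 1980, Corollary 3.1 and Theorem 2.23). Suppose a martingale difference array satisfies $\sum_t\mathbb E_{t-1}\zeta_t^2\to1$ in probability and $\sum_t\mathbb E[\zeta_t^2\mathbb 1\{|\zeta_t|>\eta\}]\to0$ for every $\eta>0$. Then $\sum_t\zeta_t\xrightarrow{d}\mathcal N(0,1)$, and $\sum_t\zeta_t^2\to1$ in probability.

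The next two lemmas compare an admissible experiment with the reference experiment. They combine the contraction argument of Ledoux and Talagrand (1991) with term-by-term domination, as in Kwapień and Woyczyński (1992). Rakhlin et al. (2011) give a related reduction to classical Rademacher complexity for independent covariates and adversarial labels.

Let $\bar\Gamma_t$ be the DR score of the reference experiment, computed with $\mu_\infty$. A *Young function* is a convex nondecreasing $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$.

**Lemma 1.** *Condition on $\mathcal H_{t-1}$ and $X_t=\bar X_t=x$.*

*(a) $\mathbb E\psi(|\hat\Gamma_t|)\le\mathbb E\psi(C|Z_t|)$ for every Young function $\psi$.*

*(b) There is a constant $c_1>0$ such that, if $\hat\mu_t=\mu_\infty$, then $\mathbb E\Psi(c_1\{\bar\Gamma_t-q(x)\})\le\mathbb E\Psi(\hat\Gamma_t-q(x))$ for every convex $\Psi:\mathbb R\to\mathbb R$.*

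*Proof.* We drop $t$ and $x$ from the notation. For nonnegative variables, write $A\prec B$ if $\mathbb E\psi(A)\le\mathbb E\psi(CB)$ for all Young functions $\psi$. This relation is transitive. By convexity, $A_1,A_2\prec B$ implies $A_1+A_2\prec B$. By Jensen's inequality, $\mathbb EB\ge c$ implies $1\prec B$.

For $y\ge0$ and $\kappa^{-1}\le e/\bar e\le\kappa$,
$$e\,\psi(y/e)\le\kappa\bar e\,\psi(\kappa y/\bar e)\le\bar e\,\psi(\kappa^2y/\bar e).$$
Summing over treatments shows that, for any function $g\ge0$,
$$g(W,Y)/e(W)\prec g(\bar W,\bar Y)/\bar e(\bar W),\quad\text{and conversely.}\tag{3}$$

(a) We have $|\hat\Gamma|\le C_0+(\pi/e)(W)\{|U(W)|+2C_0\}$. Since $\mathbb E|Z|\ge c_0$, we have $1\prec|Z|$. Jensen's inequality given $W$, followed by (3), gives
$$(\pi/e)(W)\prec(\pi/e)(W)|U(W)|\prec|Z|.$$
Adding the three terms proves the claim.

(b) Let $G=(\pi/e)(W)\{Y-\mu_\infty(W)\}$, and define $\bar G$ in the same way. They have a common mean $m$, with $|m|\le2C_0$. Also $\hat\Gamma-q=G-m$ and $\bar\Gamma-q=\bar G-m$. Since
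$$c_0\le\mathbb E\big|G-\mathbb E[G\mid W]\big|\le2\mathbb E|G-m|=4\mathbb E(G-m)_\pm,$$
we have $1\prec(G-m)_\pm$. By (3), $\bar G_\pm\prec G_\pm$. Centering changes positive and negative parts by at most $2C_0$, so $(\bar G-m)_\pm\prec(G-m)_\pm$. Every convex $\Psi(z)$ is an affine function plus $\psi_1(z_+)+\psi_2(z_-)$ for Young functions $\psi_1,\psi_2$, and the claim follows. ∎

For any bounded function $g$, possibly random, define
$$\Delta_t(g)=g(X_t)\hat\Gamma_t-P(gq),$$
$$\bar\Delta_t(g)=g(\bar X_t)\big[q(\bar X_t)+c_1\{\bar\Gamma_t-q(\bar X_t)\}\big]-P(gq).$$
By (1), $\Delta_t(g)$ is a martingale difference when $g$ is $\mathcal H_{t-1}$-measurable.

**Lemma 2.** *Let $a_t^i$ be uniformly bounded deterministic functions, indexed by a countable set containing an index $0$ with $a_t^0=0$.*

*(a) Let $\zeta_t^i$ be $\mathcal H_t$-measurable, with $\zeta_t^0=0$ and $|\zeta_t^i-\zeta_t^j|\le|\hat\Gamma_t|\,|a_t^i-a_t^j|(X_t)$. Then, for $k=1,2$,*
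$$\Big\|\sup_i\sum_t(\zeta_t^i-\mathbb E_{t-1}\zeta_t^i)\Big\|_{L_k}\le C\Big\|\sup_i\sum_t\xi_tZ_ta_t^i(\bar X_t)\Big\|_{L_k}.$$
*(b) If $\hat\mu_t\equiv\mu_\infty$, then for each sign $\varsigma\in\{-1,1\}$,*
$$\mathbb E\sup_i\varsigma\sum_t\Delta_t(a_t^i)\ge\mathbb E\sup_i\varsigma\sum_t\bar\Delta_t(a_t^i).$$

*Proof.* By monotone convergence, we may take the index set finite. We replace the actual increments by reference increments one at a time, starting from $t=T$. At step $t$, condition on $\mathcal H_{t-1}$ and on the reference increments already inserted. All terms other than the $t$th then add up to a fixed vector $(u_i)$. It suffices to prove a one-period inequality for every such vector.

(a) Let $F(y)=\{\max_i(u_i+y_i)\}_+^k$, which is convex. If $\zeta'$ is a conditionally independent copy of $\zeta=\zeta_t$, then
$$\mathbb EF(\zeta-\mathbb E\zeta)\le\mathbb EF(\zeta-\zeta')\le\tfrac12\mathbb E\{F(2\zeta)+F(-2\zeta)\}.$$
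Put $a=a_t(X_t)$, $y^\pm=\max_i(u_i\pm2\zeta^i)$ and $z^\pm=\max_i(u_i\pm2\hat\Gamma_ta^i)$. The Lipschitz hypothesis, applied to the two maximizing indices, gives $y^++y^-\le z^++z^-$. Applied with $j=0$, it gives $\max(y^+,y^-)\le\max(z^+,z^-)$. These two inequalities order the sums of any convex nondecreasing function of the pairs. Hence
$$F(2\zeta)+F(-2\zeta)\le F(2\hat\Gamma_ta)+F(-2\hat\Gamma_ta).$$
Given $X_t$, the right side is a constant plus a Young function of $|\hat\Gamma_t|$. Lemma 1(a) now gives
$$\mathbb EF(\zeta-\mathbb E\zeta)\le\mathbb EF\big(C\xi_tZ_ta_t(\bar X_t)\big).$$

(b) Given $X_t=x$, the quantity $\max_i\{u_i+\varsigma\Delta_t(a_t^i)\}$ is a convex function of $\hat\Gamma_t-q(x)$. Apply Lemma 1(b) and integrate over $x$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Upper bounds

Let $\hat f_t=h_t/\bar h_t-1$. For $f=(f_1,\dots,f_T)\in\prod_s\mathcal F_s$, define
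$$A_t=1+\sum_{s\le t}\bar\lambda_s\hat f_s,\qquad D_t^f=\sum_{s>t}\bar\lambda_sf_s,\qquad\lambda_t^f=\frac{\bar\lambda_t(1+\hat f_t)}{A_t+D_t^f}.$$
Then $\lambda_t^{\hat f}=\lambda_t$, while $\lambda_t^f$ is $\mathcal H_{t-1}$-measurable for each fixed $f$. Assumption 2 gives $1+f_s\in[\kappa^{-1},\kappa]$, and $A_t+D_t^f$ is a convex combination of such numbers. Therefore
$$\lambda_t^f\le\kappa^2\bar\lambda_t,\qquad|\lambda_t^f-\lambda_t^{f'}|\le\kappa^3\bar\lambda_t|D_t^f-D_t^{f'}|.\tag{4}$$
Since $\sum_t\lambda_t(x)=1$ for every $x$,
$$\hat Q-Q=R_0+R_1,\qquad R_0=\sum_t\Delta_t(\lambda_t^0),\quad R_1=\sum_t\Delta_t(\lambda_t^{\hat f}-\lambda_t^0).$$
The term $R_0$ is a martingale sum. It has mean zero, and $\mathbb ER_0^2\le Cs_T^2$ by (1) and (4).

For $R_1$, let
$$G^*=\sup_f\sum_t\xi_tZ_t(\bar\lambda_tD_t^f)(\bar X_t).$$
The supremum splits over the coordinates $f_s$, so $\mathbb EG^*=L_T$. The $t$th summand is at most $\kappa\bar\lambda_t(\bar X_t)|Z_t|$ in absolute value for every $f$. The Efron–Stein inequality thus gives $\operatorname{Var}G^*\le Cs_T^2$.

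Bound $\pm R_1$ by its supremum over $f$. Apply Lemma 2(a) with $\zeta_t^f=\pm(\lambda_t^f-\lambda_t^0)(X_t)\hat\Gamma_t$ and $a_t^f=\kappa^3\bar\lambda_tD_t^f$. This yields
$$\mathbb E|R_1|\le CL_T,\qquad\mathbb ER_1^2\le C(L_T^2+s_T^2),\tag{5}$$
which proves both upper bounds.

### B.2 Lower bound

Take $\hat\mu_t\equiv\mu_\infty$. Define the $\mathcal H_{s-1}$-measurable process
$$M_s(f)=\sum_{t<s}\Delta_t(\bar\lambda_t\bar\lambda_sf),$$
and define $\bar M_s$ in the same way from $\bar\Delta_t$. Choose finite sets $\mathcal F_s'\subset\mathcal F_s$ that contain zero and retain at least half of the $s$th term of $L_T$.

Let $\bar M_s'$ and $Z_t'$ be recomputed with the same reference contexts and treatments but fresh outcomes. Then
$$\mathbb E\max_{\mathcal F_s'}\bar M_s+\mathbb E\max_{\mathcal F_s'}(-\bar M_s)\ge\mathbb E\max_{\mathcal F_s'}(\bar M_s-\bar M_s')=c_1\mathbb E\max_{f\in\mathcal F_s'}\sum_{t<s}(Z_t-Z_t')(\bar\lambda_t\bar\lambda_sf)(\bar X_t).$$
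Given the contexts and treatments, the differences $Z_t-Z_t'$ are independent and symmetric. We may therefore insert the signs $\xi_t$, and then remove $Z_t'$ by Jensen's inequality. Summing over $s$ and using Lemma 2(b), we find a sign $\varsigma$ such that every admissible algorithm satisfies
$$\sum_s\mathbb E\max_{\mathcal F_s'}\varsigma M_s\ge c_1L_T/4.\tag{6}$$

Now consider any algorithm with $\hat f_s=\delta f_s^*$, where $f_s^*\in\mathcal F_s$ and $0<\delta\le1/(4\kappa)$. We can write
$$\lambda_t^{\delta f}-\lambda_t^0=-\delta\bar\lambda_tD_t^f+\bar\lambda_t\varphi_t(\delta D_t^f),\qquad\varphi_t(y)=\frac{1+\hat f_t}{A_t+y}-\frac{1+\hat f_t}{A_t}+y.$$
Each of $|\hat f_t|$, $|A_t-1|$ and $|\delta D_t^f|$ is at most $\delta\kappa$. On this range, $|\varphi_t'|\le C\delta$, and $\varphi_t(0)=0$. Lemma 2(a) applies to the terms involving $\varphi_t$, with $a_t^f=C\delta^2\bar\lambda_tD_t^f$. Since $\sum_t\Delta_t(\bar\lambda_tD_t^{f^*})=\sum_sM_s(f_s^*)$, we obtain
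$$\Big|\mathbb E\hat Q-Q+\delta\sum_s\mathbb EM_s(f_s^*)\Big|\le C\delta^2L_T.\tag{7}$$

Let $f_s^*$ maximize $\varsigma M_s$ over $\mathcal F_s'$. Because $\mathcal F_s$ is star-shaped, some policy in $\mathcal E_s$ has $\hat f_s=\delta f_s^*$, and the algorithm plays it. By (6) and (7), there is a constant $\delta_0>0$ such that
$$|\mathbb E\hat Q-Q|\ge c\delta L_T\qquad\text{for }0<\delta\le\delta_0.\tag{8}$$
Taking $\delta=\delta_0$ completes the proof. ∎

## Appendix C. Limit theorems of contextual weighting

We prove Theorem 2 in three steps.

- *Step I:* the martingale term $R_0$ is asymptotically normal.
- *Step II:* $\hat V$ is consistent whenever $L_T=O(s_T)$.
- *Step III:* the size of $R_1$ decides whether (2) holds.

Since $1\le\bar v_t\le\max_w\pi/\bar e_t$, we have
$$\bar\lambda_t\le\bar\lambda_t\bar v_t\le b_T,\qquad\sum_t\bar\lambda_t^2\le\bar V\le b_T.\tag{9}$$
In particular $s_T^2\le b_T$, so $b_T\le b_T^2/s_T^2\to0$.

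Put $d_t=\max_w|e_t/\bar e_t-1|+\max_w|\hat\mu_t-\mu_\infty|$ and $\bar d=\sum_s\bar\lambda_sd_s$. These functions are bounded, and
$$|\hat f_t|\le Cd_t,\qquad|\lambda_t^0-\bar\lambda_t|\le C\bar\lambda_t(d_t+\bar d).$$
Assumption 3 gives
$$\mathbb E\sum_tP[\bar\lambda_t^2\bar v_t(d_t+\bar d)]=\mathbb E\sum_tP[\omega_td_t]=o(s_T^2).\tag{10}$$
Define $\sigma_T^2=\sum_t\operatorname{Var}(\bar\lambda_t(\bar X_t)\bar\Gamma_t)$. It is at most $Cs_T^2$ by (1). Conditioning on contexts and treatments shows that it is at least $c_0^2s_T^2$. Below, functions that multiply $\hat\Gamma_t$ are evaluated at $X_t$.

### C.1 Step I: the martingale term

**Variance convergence.** Let $\hat q_t=\sum_w\pi\hat\mu_t$. Given $\mathcal H_{t-1}$ and $X_t=x$,
$$\mathbb E\hat\Gamma_t^2=\sum_w\frac{\pi^2}{e_t}\,\mathbb E(Y_t(w)-\hat\mu_t)^2+2\hat q_tq-\hat q_t^2.$$
This differs from its reference counterpart by at most $C\bar v_td_t$. By (10),
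$$\sum_t\mathbb E_{t-1}(\lambda_t^0\hat\Gamma_t)^2-\sum_t\mathbb E(\bar\lambda_t(\bar X_t)\bar\Gamma_t)^2=o_p(s_T^2).$$
Let $m^0,m\in\mathbb R^T$ have coordinates $P(\lambda_t^0q)$ and $P(\bar\lambda_tq)$. Jensen's inequality, (9) and (10) give
$$\|m\|\le Cs_T,\qquad\|m^0-m\|=o_p(s_T).\tag{11}$$
Hence $\sum_t\mathbb E_{t-1}\Delta_t(\lambda_t^0)^2=\sigma_T^2+o_p(s_T^2)$.

**Lindeberg condition.** The variable $\bar\lambda_t(\bar X_t)|Z_t|$ is at most $b_T$ times the absolute residual. For $\eta>0$, Lemma 1(a) therefore gives
$$\sum_t\mathbb E(\bar\lambda_t^2\hat\Gamma_t^2-\eta^2s_T^2)_+\le Cs_T^2\,\chi\Big(\frac{\eta s_T}{Cb_T}\Big)=o(s_T^2).$$
Because $z^2\mathbb 1\{z^2>2a\}\le2(z^2-a)_+$, the variables $\bar\lambda_t\hat\Gamma_t/s_T$ satisfy the Lindeberg condition. So do the variables $\Delta_t(\lambda_t^0)/\sigma_T$, since $|\Delta_t(\lambda_t^0)|\le C\bar\lambda_t|\hat\Gamma_t|+Cb_T$. We conclude that
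$$\frac{R_0}{\sigma_T}\xrightarrow{d}\mathcal N(0,1),\qquad\frac{\sum_t\Delta_t(\lambda_t^0)^2}{\sigma_T^2}\xrightarrow{p}1,\qquad\max_t\bar\lambda_t|\hat\Gamma_t|=o_p(s_T).\tag{12}$$

### C.2 Step II: the variance estimate

Assume $L_T=O(s_T)$. By (12), we can choose $\eta_T\to0$ such that the event $\Omega_T=\{\max_t\bar\lambda_t|\hat\Gamma_t|\le\eta_Ts_T\}$ has probability tending to one. Define
$$\theta_{t,s}=\min\{\bar\lambda_t|\hat\Gamma_t|,\eta_Ts_T\}+(\bar\lambda_s+\bar V)(X_t),\qquad J=\sum_{s,t}\theta_{t,s}|\hat\Gamma_t|\,(\bar\lambda_t\bar\lambda_s|\hat f_s|)(X_t).$$
We first show that $J=o_p(s_T^2)$.

Fix $s$, and let $\zeta_t^f$ be the $(s,t)$ summand of $J$ with a fixed $f\in\mathcal F_s$ in place of $\hat f_s$. By (1),
$$\mathbb E_{t-1}\zeta_t^f\le CP\big[\{\bar\lambda_t^2\bar v_t+\bar\lambda_t(\bar\lambda_s+\bar V)\}\bar\lambda_s|f|\big].$$
The right sides sum over $t$ to at most $CP[\omega_s|f|]$.

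For $t\ge s$, the function $\hat f_s$ is $\mathcal H_{t-1}$-measurable, so these terms have total expectation at most $C\mathbb E P[\omega_sd_s]$. The terms with $t<s$ add up to at most
$$CP[\omega_sd_s]+\sup_{f\in\mathcal F_s}\sum_{t<s}(\zeta_t^f-\mathbb E_{t-1}\zeta_t^f).$$
By (9), Lemma 2(a) applies to this supremum with $a_t^f=(\eta_Ts_T+2b_T)\bar\lambda_t\bar\lambda_sf$. Summing over $s$ gives
$$\mathbb EJ\le C(\eta_Ts_T+2b_T)L_T+C\,\mathbb E\sum_sP[\omega_sd_s]=o(s_T^2).$$

Now write $\lambda(x)=(\lambda_s(x))_{s\le T}$, and similarly $\bar\lambda(x)$. Let $y_t=\lambda_t\hat\Gamma_t$, $y_t^0=\lambda_t^0\hat\Gamma_t$ and $\hat m=\sum_ty_t\lambda(X_t)$. Then $\hat V^{1/2}=\|y-\hat m\|$, while $\|y^0-m^0\|/\sigma_T\to1$ in probability by (12). In view of (11), it remains to show that $\|y-y^0\|$ and $\|\hat m-m\|$ are $o_p(s_T)$.

On $\Omega_T$, inequality (4) gives $\|y-y^0\|^2\le CJ$, which settles the first term.

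For the second, let $\tilde m=\sum_t\bar\lambda_t\hat\Gamma_t\,\bar\lambda(X_t)$. The conditional means of its summands add up to $m$, so
$$\mathbb E\|\tilde m-m\|^2\le CP\bar V^2\le Cb_Ts_T^2=o(s_T^2).$$
Next, the ratio $\lambda_s\lambda_t/(\bar\lambda_s\bar\lambda_t)$ is bounded. It differs from one by at most $C(|\hat f_s|+|\hat f_t|+\sum_u\bar\lambda_u|\hat f_u|)$. Together with (9), this gives, at every context,
$$\|\lambda\,\lambda_t/\bar\lambda_t-\bar\lambda\|^2\le C\sum_s(\bar\lambda_s+\bar V)\bar\lambda_s|\hat f_s|+C\bar V|\hat f_t|.$$
By the Cauchy–Schwarz inequality,
$$\|\hat m-\tilde m\|^2\le C\Big(\sum_t\bar\lambda_t|\hat\Gamma_t|\Big)\Big(J+\sum_t\bar\lambda_t\bar V|\hat f_t||\hat\Gamma_t|\Big).$$
The first factor has bounded expectation by (1). The second has expectation $o(s_T^2)$, by the bound on $J$ and (10). Thus $\hat V/\sigma_T^2\to1$ in probability.

### C.3 Step III: sufficiency and necessity

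If $L_T=o(s_T)$, then $R_1=o_p(s_T)$ by (5). Part (i) follows from Steps I and II and Slutsky's theorem.

For part (ii), pass to a subsequence on which $L_T/s_T$ is bounded away from zero. Use the algorithm of Appendix B.2 with $\delta=\delta_0\min\{1,s_T/L_T\}$. It is admissible for the smaller classes corresponding to $\delta\mathcal F_t$, whose look-ahead complexity is $\delta L_T\asymp s_T$. Step II then gives $\hat V/\sigma_T^2\to1$ in probability, and Theorem 1 shows that $(\hat Q-Q)/\sigma_T$ is bounded in $L_2$.

If (2) held, uniform integrability would force $(\mathbb E\hat Q-Q)/\sigma_T\to0$. This contradicts (8). ∎

## Appendix D. Additional proofs

### D.1 Proof of Proposition 1

Run a second experiment, marked by primes, on the same units and with the same regressions. Set $W_t'=W_t$ if $X_t\notin B_t$, and otherwise draw $W_t'$ from $\bar e_t(X_t,\cdot)$. This experiment is admissible for the filtration containing both histories. By Theorem 2(i), it suffices to show that $\hat Q-\hat Q'$ and $\hat V^{1/2}-(\hat V')^{1/2}$ are $o_p(s_T)$.

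Let $S=\sum_th_t$ and $S'=\sum_th_t'\ge\bar S/\kappa$. Since $0<h_t,h_t'\le1$, we have $\sum_t|h_t-h_t'|(x)\le\#\{t:x\in B_t\}$. It follows that $\|\lambda-\lambda'\|_1\le2\kappa\beta$. In the notation of Step II, both differences are at most
$$2\|y-y'\|_1+2\kappa\sum_t|y_t'|\,\beta(X_t)$$
in absolute value. The second term has expectation at most $CP\beta$. We split the first according to the context.

Where $\beta(x)\le1/(2\kappa)$, we have $S\ge\bar S/(2\kappa)$. If $x\notin B_t$, the scores agree and $|\lambda_t-\lambda_t'|\le C\beta\bar\lambda_t$. If $x\in B_t$, both weights are at most $2\kappa/\bar S$. By (1), these contexts contribute at most $CP\beta$ in expectation.

The remaining contexts have probability at most $2\kappa P\beta$. There we use $\lambda_t'\le\kappa^2\bar\lambda_t$ and $\lambda_t\le h_t/\sum_{s\le t}h_s$. The last bound is $\mathcal H_{t-1}$-measurable, and its sum over $t$ is at most $1+\log(T/h_1)\le C\log T$. These contexts contribute at most $C(P\beta)\log T=o(s_T)$. ∎

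### D.2 Proof of Proposition 2

(a) Let $G_{s,x}=\sum_{t<s}\xi_tZ_t\bar\lambda_t(x)\mathbb 1\{\bar X_t=x\}$. Then
$$L_T\le\sum_s\epsilon_s\ell_{s,T},\qquad\ell_{s,T}=\sum_x\bar\lambda_s(x)\,\mathbb E|G_{s,x}|,\tag{13}$$
with equality if each $\mathcal F_s$ is the full sup-norm ball of radius $\epsilon_s$. Now use $\mathbb E|G_{s,x}|\le Cp_x$ and $\mathbb EG_{s,x}^2\le Cp_x\bar V(x)$. The second inequality follows from Cauchy–Schwarz.

(b) Condition on the reference data, and put $w_t=Z_t(\bar\lambda_t\bar\lambda_s)(\bar X_t)$. Apply Dudley's entropy bound with $\nu$ proportional to $\sum_{t<s}w_t^2\delta_{\bar X_t}$. The conditional expectation of the $s$th supremum is at most $CI_s(\sum_tw_t^2)^{1/2}$. Finally, $\mathbb E\sum_tw_t^2\le C\|\bar\lambda_s\|_\infty^2s_T^2$. ∎

### D.3 Proof of Corollary 1

We begin with a reduction that holds on any countable space. Suppose that the algorithm is uniformly stable, that $e_t,\bar e_t\ge ct^{-\alpha}$, and that $\|\hat\mu_t-\mu_\infty\|_\infty\to0$ in probability. By Egorov's theorem and Remark 1, we may take
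$$\mathcal E_t=\{e:\|\log(e/\bar e_t)\|_\infty\le\epsilon_t\}$$
for deterministic $\epsilon_t\to0$.

Suppose also that $b_T=o(s_T)$. The numbers $P\omega_t/s_T^2$ sum to two, and by (9) each is at most $b_T^2/s_T^2+b_T\to0$. Hence Assumptions 3(b) and 3(c) hold. Similarly, $\bar\lambda_s\le b_T\to0$ gives $\bar\epsilon\to0$ in Proposition 2(a).

For finite $\mathcal X$, uniform stability transfers the floor from $e_t$ to $\bar e_t$, and Proposition 2(a) then gives $L_T=o(s_T)$. It remains to check that $b_T=o(s_T)$. Discard contexts of probability zero. As $P$ and $\pi$ are fixed, we have $\bar V(x)\le Cs_T^2$ and $\pi/\bar e_t\le C\bar v_t$. For $\gamma\in[1/2,1]$, at every context,
$$\frac{(\bar\lambda_t\bar v_t)^2}{\bar V}=\frac{\bar v_t^{2-2\gamma}}{\sum_s\bar v_s^{1-2\gamma}}\le\frac{\max_s\bar v_s}{T}\le CT^{\alpha-1}\to0.\qquad∎$$

### D.4 Proof of Corollary 2

**Sufficiency.** The finite case is Corollary 1. If $\alpha=0$, then $b_T\asymp1/T$ and $\bar V\asymp1/T$. The reduction in Appendix D.3 applies, and Proposition 2(a) gives $L_T/s_T\le C\bar\epsilon\sum_x\sqrt{p_x}\to0$.

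**Necessity.** Suppose neither condition holds. Use two treatments, a target that assigns the first, outcomes that are independent random signs, and $\hat\mu_t=0$. Set
$$\bar e_t(x,1)=\tfrac12\max\{p_x,t^{-\alpha}\},\qquad a_x=\min\{1,p_xT^\alpha\}.$$
With $\gamma=1/2$, we have $\bar S(x)\asymp T\bar e_T(x,1)^{1/2}$ and $\bar\lambda_t^2\bar v_t=\bar S^{-2}$. It follows that
$$s_T^2\asymp T^{-1}\sum_xa_x\ge T^{-1},\qquad b_T\le2T^{\alpha-1}=o(s_T).$$

For $s>T/2$, we have $\bar\lambda_s\ge c/T$. The variable $G_{s,x}$ is a sum of independent symmetric terms bounded by $b_T$, with variance $\nu_x^2\asymp a_x/T$. Hence $\mathbb EG_{s,x}^4\le3\nu_x^4+b_T^2\nu_x^2$, and Hölder's inequality gives
$$\mathbb E|G_{s,x}|\ge\frac{\nu_x^3}{(\mathbb EG_{s,x}^4)^{1/2}}\ge\tfrac12\min\{\nu_x,\nu_x^2/b_T\}.$$
With $\ell_{s,T}$ as in (13) and $L_T^*=\sum_s\ell_{s,T}$, we obtain
$$\frac{L_T^*}{s_T}\ge c\,\frac{\sum_x\min\{\sqrt{a_x},\,a_xT^{1/2-\alpha}\}}{(\sum_xa_x)^{1/2}}.$$
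If $\alpha=0$, the right side tends to $c\sum_x\sqrt{p_x}=\infty$. If $\alpha>0$, it is at least $c(\sum_xa_x)^{1/2}$, which diverges because $\mathcal X$ is infinite.

Also $\ell_{s,T}\le sb_T^2=o(s_T)$ for each fixed $s$. We can therefore choose $0=T_0<T_1<\cdots$ such that
$$L_{T_j}^*\ge5j\,s_{T_j},\qquad\sum_{s\le T_{j-1}}\ell_{s,T_j}\le s_{T_j}/2.$$
Put $\epsilon_s=s_{T_j}/L_{T_j}^*$ for $T_{j-1}<s\le T_j$. Let $\mathcal E_s$ consist of the policies with $e(x,1)=\bar e_s(x,1)(1+f(x))^2$ and $\|f\|_\infty\le\epsilon_s$. Then $\mathcal F_s$ is the full ball, and (13) gives $1/2\le L_{T_j}/s_{T_j}\le3/2$. Assumption 3 holds by Appendix D.3.

Consider the algorithm
$$\hat f_s(x)=\delta_0\epsilon_s\operatorname{sgn}\Big(\sum_{t<s}\mathbb 1\{X_t=x\}\bar h_t(x)\hat\Gamma_t\Big).$$
It does not depend on $T$. For every $T$, the function $\hat f_s/\delta_0$ maximizes $M_s$ over the symmetric class $\mathcal F_s$. Thus (6) and (7) imply (8), and Step III shows that (2) fails along $(T_j)$.

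Finally, $e_t\ge ct^{-\alpha}$ and $\|e_t/\bar e_t-1\|_\infty\le C\epsilon_t\to0$ on every sample path. All the hypotheses of Zhan et al. therefore hold. ∎

### D.5 Proof of Corollary 3

We use two facts from van der Vaart and Wellner (1996). First, a Lipschitz transformation of finitely many uniformly bounded Donsker classes is Donsker (Theorem 2.10.6). Hence $\mathcal K=\{h[e]:e\in\mathcal G\}$ is Donsker. Second, let $\rho_t$ be i.i.d., independent of the contexts and signs, with a finite third moment. Then, for every $\delta_n\to0$,
$$\mathbb E\sup_{g,g'\in\mathcal K:\ P(g-g')^2<\delta_n}\Big|\sum_{t\le n}\xi_t\rho_t(g-g')(\bar X_t)\Big|=o(\sqrt n)\tag{14}$$
(Corollary 2.3.12 and Lemma 2.9.1).

By Egorov's theorem and Remark 1, we may take $\mathcal E_t=\{e\in\mathcal G:P\max_w|e-\bar e_t|<\epsilon_t\}$ with $\epsilon_t\to0$. Bounded overlap gives $\bar\lambda_t\asymp b_T\asymp s_T^2\asymp1/T$ and $\omega_t\le C/T^2$, so Assumption 3 holds.

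Since $\mathbb P(|Z_t|>u\mid\bar X_t)\le Cu^{-4}$, a quantile coupling provides variables $\rho_t\ge|Z_t|$ as in (14). By the contraction principle, the $s$th term of $L_T$ is at most $CT^{-2}$ times the left side of (14), with $n=s-1$ and $\delta_n=C\epsilon_s$. Summing over $s$ gives $L_T=o(T^{-1/2})$. ∎

### D.6 Verification of Example 2

Define $\bar e_t$ using $r$ in place of $\hat r_t$, and take $\mathcal E_t=\{\bar e_t\}$, so that $L_T=0$. Where the target differs from $\arg\max r$, we have $\bar h_t\asymp t^{-\alpha\gamma}$. Elsewhere, $\bar h_t\asymp1$. Summation gives
$$b_T\asymp s_T^2\asymp T^{\alpha-1},\qquad n:=\inf_x\bar S(x)\asymp T^{1-\alpha\gamma}.$$
Assumption 3(c) follows as in Appendix D.3.

Let $B_t=\{\mathrm{gap}\le Mt^{-a}\}$. With probability tending to one as $M\to\infty$, we have $e_t=\bar e_t$ off $B_t$ for all $t$. The sets $B_t$ decrease, so
$$P\beta\le\frac1n\int_0^nCu^{-a}\,du\le Cn^{-a}.$$
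The claim follows from Proposition 1 and the argument of Remark 1. ∎

### D.7 Proof of Theorem 3

Put $n=\min\{|\mathcal X|,T\}$.

**Sufficiency.** We have $b_T\asymp s_T^2\asymp1/T$. Proposition 2(a) gives $L_T/s_T\le C\epsilon_T\sqrt n\to0$. Since $\|\mu\|_\infty\to0$, we also have $\sigma_T/s_T\to1$. Theorem 2(i) applies.

**Necessity.** Suppose $\tilde Q$ exists and $\epsilon_T\sqrt n\ge c_2>0$ along a subsequence. Then $n\to\infty$ along it. Let $u'$ be the observed vector defined by $e_T(x,1)=1/2+u_x'/4$. Let $S_x$ be the sum of the first-half outcomes with context $x$ and treatment 1, and put $\theta=c_2/\sqrt n\le\epsilon_T$.

Draw the $u_x$ independently and uniformly from $[-1,1]$. We consider three mixtures. Each follows the reference design in the first half and uses $1/2+u_x'/4$ in the second.

- Under $\mathbb P_0$, $\mu=0$ and $u'=u$.
- Under $\mathbb P_1$, $\mu(x)=T^{-1/2}/\bar p(u_x)$ and $u'=u$.
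- Under $\mathbb P_2$, $\mu=0$ and $u_x'\in[-1,1]$ solves $u_x'+\theta\operatorname{sgn}(S_x)\{(u_x')^2-1\}/2=u_x$, with $\operatorname{sgn}0=0$.

For $\theta<1$ the solution is unique, and $|u_x'-u_x|\le\theta/2$. All three are therefore mixtures of permitted experiments.

Let $\tau^2=\mathbb E[1/\bar p(u_1)]$. Then $Ts_T^2(u)\to\tau^2$ in probability, and under $\mathbb P_1$ also $\sqrt TQ\to\tau^2$. Convergence along every sequence of experiments is uniform, so it passes to mixtures. Hence $\sqrt T\tilde Q$ has limit $\mathcal N(0,\tau^2)$ under $\mathbb P_0$ and $\mathbb P_2$, and limit $\mathcal N(\tau^2,\tau^2)$ under $\mathbb P_1$.

We first identify $\tilde Q$ by the classical argument for efficient estimators (van der Vaart, 1998, Chapter 8). Let
$$\Xi_T=\frac1{\sqrt T}\sum_t\frac{\mathbb 1\{W_t=1\}Y_t}{\bar p(u'_{X_t})},\qquad\hat\tau^2=\frac1T\sum_t\frac{\mathbb 1\{W_t=1\}}{\bar p(u'_{X_t})^2}.$$
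Under $\mathbb P_0$, $\hat\tau^2\to\tau^2$ in probability, and $\Xi_T\sim\mathcal N(0,\hat\tau^2)$ given $u$, the contexts and the treatments. Moreover, $\log(d\mathbb P_1/d\mathbb P_0)=\Xi_T-\hat\tau^2/2$.

Along a further subsequence, $(\sqrt T\tilde Q,\Xi_T)$ converges under $\mathbb P_0$ to a pair $(A,\Xi)$ with $\mathcal N(0,\tau^2)$ marginals. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) says that the limit under $\mathbb P_1$ is obtained by tilting with $e^{\Xi-\tau^2/2}$. The law $\mathcal N(\tau^2,\tau^2)$ is the law of $A$ tilted with $e^{A-\tau^2/2}$. Hence $\mathbb E[e^\Xi\mid A]=e^A$, and
$$\mathbb E(e^\Xi-e^A)^2=\mathbb Ee^{2\Xi}-\mathbb Ee^{2A}=0.$$
Thus $\sqrt T\tilde Q-\Xi_T\to0$ in $\mathbb P_0$-probability.

Under $\mathbb P_2$, given the first half of the data, the $u_x'$ are independent with densities $\{1+\theta\operatorname{sgn}(S_x)z\}/2$ on $[-1,1]$. On the observed data, therefore,
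$$\frac{d\mathbb P_2}{d\mathbb P_0}=\prod_x\{1+\theta\operatorname{sgn}(S_x)u_x'\}.$$
At most $n$ of the $S_x$ are nonzero. The second moment of this ratio under $\mathbb P_0$ is thus at most $(1+\theta^2/3)^n\le e^{c_2^2/3}$.

By Cauchy–Schwarz, $\sqrt T\tilde Q-\Xi_T\to0$ in $\mathbb P_2$-probability as well, and $\mathbb E_2\Xi_T^2\le C(\mathbb E_0\Xi_T^4)^{1/2}\le C$. Uniform integrability then requires $\mathbb E_2\Xi_T\to0$.

On the other hand, the second-half terms of $\Xi_T$ have mean zero, so
$$\mathbb E_2\Xi_T=\frac\theta{\sqrt T}\,\mathbb E\Big[\frac{u_1}{\bar p(u_1)}\Big]\sum_x\mathbb E|S_x|.$$
The middle factor is a negative constant. With $k=T/(4|\mathcal X|)$, we have $\mathbb ES_x^2=k$ and $\mathbb ES_x^4\le3(k^2+k)$. Hölder's inequality gives $\mathbb E|S_x|\ge c\min\{\sqrt k,k\}$, and so $\sum_x\mathbb E|S_x|\ge c\sqrt{Tn}$. Hence $\mathbb E_2\Xi_T$ stays away from zero, a contradiction. ∎
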